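# Two players, few trails: Locally optimal Monte-Carlo planning in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** You play a game of chance against an opponent, and all you own is a simulator. The dice may have infinitely many faces. Most moves are poor, and you would like to pay only for the others. We show that you can. To every discounted turn-based zero-sum game we attach an exponent $d$ that counts its nearly tied lines of play. Our planner, Switchback, returns an $\varepsilon$-accurate value after $O(\varepsilon^{-C(1+d)})$ calls. The constant $C$ does not depend on the discount factor, the number of actions or the number of next states. Conversely, a planner that is told the whole game, and only has to withstand reward perturbations of size about $\varepsilon$, needs an exponent of at least $d/2$. A single planner is therefore locally minimax optimal on every game, up to a universal polynomial.

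## 1 Introduction

We study planning with a generative model in discounted turn-based zero-sum stochastic games. The planner samples rewards and transitions, and must estimate the value of one position within $\varepsilon$ with probability $1-\delta$. Its *sample complexity* is the number of samples it draws. The discount factor is $\gamma$, there are at most $K$ actions, and the set of next states is arbitrary. A Markov decision process (MDP) is a game in which the minimizer never moves.

Grill, Valko and Munos [1] asked for a planner whose cost reflects the quantity of near-optimal nodes. For MDPs with $N$ next states, their TrailBlazer has exponent $\max(2,\log(N\kappa)/\log(1/\gamma))$ in $1/\varepsilon$, where $\kappa$ is a near-optimal branching factor. For $N=\infty$, their exponent also charges for small action gaps and may be infinite. They suggest an extension to two players and give no lower bound.

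We treat two players and infinitely many next states together, with a lower bound for each individual game. The second player changes the question: a game can have a short proof of its value that no planner finds quickly (Section 5.1). We show that the cost of planning is governed instead by the hardest game in a small neighborhood.

### 1.1 Related work

Sparse sampling [2] is independent of the number of states but superpolynomial in $1/\varepsilon$. Beck et al. [3] obtain a polynomial bound for MDPs by multilevel Monte Carlo [4]. Their exponent grows without bound as $\gamma\to1$ and ignores the instance. Belomestny [5] determines minimax exponents under regularity assumptions on the transitions. Universal exponents are known for regularized values [6, 7].

Problem-dependent bounds exist for deterministic dynamics [8], open-loop policies [9] and finitely many next states [10, 1, 11]. For deterministic games, the closest result is the analysis of optimistic minimax search by Buşoniu, Munos and Páll [12]. It bounds the cost through the nodes whose ancestors have values close to that of the root. Our difficulty measure is a stochastic counterpart of theirs.

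Pruning with chance moves goes back to Ballard [13] and was combined with sparse sampling in [14]. Kaufmann and Koolen [15] give instance-dependent bounds for a fixed game tree with noisy leaves. For optimal stopping, Chen and Goldberg [16] obtain a cost polynomial in the horizon at each fixed accuracy. We need polynomial dependence on both, so we prove our own tools.

### 1.2 Our contributions

Let $d\le\log K/\log(1/\gamma)$ be the exponent of Definition 1.

- **Upper bound.** Switchback is consistent on all games and uses $O(\varepsilon^{-C(1+d)})$ calls without knowing $d$ (Theorems 1 and 2).
- **Near-optimal nodes.** If the probability-weighted number of near-optimal nodes grows like $\kappa^t$ with the depth $t$, the exponent is $O(1+\log\kappa/\log(1/\gamma))$ (Proposition 1). Neither $N$ nor the size of the small gaps appears.
- **Lower bound on every game.** The local minimax exponent lies between $d/2$ and $C(1+d)$ (Theorem 3).

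## 2 The algorithm

**The objective.** As in [1], nodes are histories, so the game is a tree. A call at an AVG node $v$ returns a reward in $[0,1]$ and a random decision node $x$. This is a MAX or MIN node with at most $K$ children $v_a$, all AVG nodes. We take $K\ge2$ and $\varepsilon,\delta,\gamma\in(0,1)$.

The root is an AVG node, and $t(v)$ counts the transitions above $v$. A play pays $(1-\gamma)\sum_t\gamma^tr_t$. Values include the rewards already collected, so
$$V(v)=\mathbb E\,V(x),\qquad V(x)=\operatorname{op}_aV(v_a),$$
where op is max or min according to the owner of $x$. The value $V(v)$ lies in a known interval $I_0(v)$ of length $\gamma^{t(v)}$. All maps are measurable, and ties are broken in a fixed order.

### 2.1 Description of the algorithm

Switchback uses two subroutines for *binary games*. Such a game has depth at most $D\ge2$, and its terminal nodes have known payoffs in $[0,1]$. A call at any other node $v$ returns a random pair of children $(v_0,v_1)$, owned by MAX or MIN.

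A *size function* satisfies $S\ge1$ and $S(v)\ge S(v_0)+S(v_1)$. A *pruning* freezes some nodes when they are generated, making them terminal.

**Lemma 1 (evaluation).** *Given a size function that can be read at each node, the value can be estimated within $\alpha$, with probability $1-\eta$, using $(DS(\mathrm{root})/\alpha)^{O(1)}\log(2/\eta)$ expected calls.*

**Lemma 2 (pruning).** *Suppose that every MIN pair has a terminal child and that frozen nodes pay 1. Given $n$ and $\alpha$, there is a randomized pruning with the following properties.*

- *It has a readable size function bounded by $(Dn/\alpha)^{O(1)}$, and each step can be simulated with that many expected calls.*
- *Its value exceeds by at most $\alpha$ that of any pruning having a size function with $S(\mathrm{root})\le n$.*

For a large absolute constant $C_0$, set
$$H=\Big\lceil\frac{\log(4/\varepsilon)}{1-\gamma}\Big\rceil,\quad R=C_0KH,\quad k^*=\lceil\log_R(4/\varepsilon)\rceil,\quad \varepsilon_k=\tfrac\varepsilon4R^{k^*-k}.$$
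The routine $\mathrm{Bracket}(v,k,\ell)$ returns an interval for $V(v)$. It aims at precision $\varepsilon_k$ with search budget $R^\ell$.

**Labels.** Each AVG node generated below $v$ receives two labels:
$$[l,u]=\mathrm{Bracket}(\cdot,k-1,\ell),\qquad[l',u']=\mathrm{Bracket}(\cdot,k,\ell-1).$$
Put $l(x)=\operatorname{op}_al(v_a)$, $u(x)=\operatorname{op}_au(v_a)$, $w=u-l$ and $w'=u'-l'$. The *overlap* of a child is $\rho=u(v_a)-l(x)$ under a MAX node, and $\rho=u(x)-l(v_a)$ under a MIN node. At $v$ itself, $\rho=w$.

**Three games.** Let $\Delta=2\varepsilon_{k-1}$. In each game below, the value $Y$ of an AVG node is $\mathbb E\,Y(x)$ clipped to $[\mathrm{lo},\mathrm{hi}]$. Nodes of depth $H$ are always frozen.

| game | $Y(x)$ | lo | hi | if frozen |
|---|---|---|---|---|
| upper | $\operatorname{op}_aY(v_a)$ | $u-\Delta$ | $\max(u-\Delta,\min(u,u'))$ | hi |
| lower | $\operatorname{op}_aY(v_a)$ | $\min(l+\Delta,\max(l,l'))$ | $l+\Delta$ | lo |
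| width | $\max_aY(v_a)$ | $\min(\rho,w-\Delta)$ | $\min(\rho,\max(w-\Delta,w'))$ | hi |

Appendix B rewrites them as binary games whose payoffs span only $O(H\Delta)$.

> **Algorithm 1: Bracket$(v,k,\ell)$**
> 1. If $k=0$, $\ell=0$ or $t(v)=H$, return $I_0(v)$.
> 2. Compute $[l,u]=\mathrm{Bracket}(v,k-1,\ell)$ and use it for both labels of $v$.
> 3. Prune the width game by Lemma 2, with $n=4KHR$ and tolerance $\varepsilon_k/R$.
> 4. Under this pruning, evaluate the lower and upper games within $\varepsilon_k/R$ by Lemma 1, with total failure probability $\eta=\varepsilon R^{-10}$.
> 5. Move both estimates outward by $2\varepsilon_k/R$. Clip them to $[l,l+\Delta]\cap[0,1]$ and $[u-\Delta,u]\cap[0,1]$ respectively, and return them.

> **Algorithm 2: Switchback$(\varepsilon,\delta)$**
>
> For $\ell=1,\dots,H+1$:
> 1. Run $\mathrm{Bracket}(\mathrm{root},k^*,\ell)$ independently $\lceil C_0\log(R^{\ell^2}/\delta)\rceil$ times. Take the median of each endpoint.
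> 2. If the medians are within $2\varepsilon$, or if $\ell=H+1$, return their midpoint.

## 3 Key ideas

### 3.1 Letting the players cooperate

In an MDP, upper bounds tell the planner where to search. In a game, the search guided by upper bounds also determines the lower bounds, and conversely. We break this circle with the width game, in which both players steer toward uncertainty. It is a one-player problem, and its value bounds the distance between the other two games under any common pruning.

### 3.2 Separating precision from size

The first label of a node eliminates clearly bad moves. The second settles small sub-trees. Each label improves on one parameter only, so the recursion has depth $k+\ell$. Each level costs a fixed power of $R$ and gains a factor $R$. This is why $K$ and $\gamma$ leave the exponent.

### 3.3 Skipping most of a long trail

Even a small tree may contain long paths, and resampling at every step of a path costs exponentially much. Both subroutines rely on a filter that finds the few steps where a choice matters (Appendix E). We apply it repeatedly, using more accurate estimates on ever shorter paths. The logarithms of the path lengths decrease geometrically, so the product of all overheads remains polynomial.

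## 4 Consistency and sample complexity

**Theorem 1.** *On every game, the output $\mu$ of Switchback satisfies $\mathbb P(|\mu-V(\mathrm{root})|>\varepsilon)\le\delta$.*

### 4.1 Definition of the problem difficulty

The *gap* of a child $v$ of $x$ is $g(v)=|V(x)-V(v)|$. A *scenario* is the random tree obtained by calling every AVG node once and keeping all actions.

**Definition 1.** For a slack $A\ge1$, define lists of *widths* by
$$\theta^A_v(0)=\gamma^{t(v)},\qquad\theta^A_v(n+1)=\mathbb E\,\theta^A_x(n).$$
Here $\theta^A_x(0)\ge\theta^A_x(1)\ge\cdots$ merges the lists of the children of $x$, keeping only the entries with $A\,\theta^A_{v_a}(n)\ge g(v_a)$. Writing $\theta^A$ for the list of the root, set
$$\mathsf N_A(\varepsilon)=\min\{n\ge1:\theta^A(n)\le\varepsilon\},\qquad d=\limsup_{\varepsilon\to0}\frac{\log\mathsf N_1(\varepsilon)}{\log(1/\varepsilon)}.$$

The lists are well defined, positive and nonincreasing, by induction on $n$. Informally, $\theta^A(n)$ is the uncertainty left after $n$ expansions per scenario by a planner that knows the gaps. Rare scenarios count only in proportion to their probability.

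Call a node of depth $t$ *near-optimal* if all gaps on its path are at most $4\gamma^t$. In an MDP, such nodes are also near-optimal in the sense of [1].

**Proposition 1.** *If a scenario has on average $O(\kappa^t)$ near-optimal nodes of depth $t$, with $\kappa\ge1$, then $d\le2+\log\kappa/\log(1/\gamma)$.*

### 4.2 Sample complexity

**Theorem 2.** *There is an absolute constant $C$ such that, on every game, the expected sample complexity of Switchback is at most*
$$\Big(\frac{KH\,\mathsf N_{R^3}(\varepsilon/2)}{\varepsilon}\Big)^{C}\log\frac2\delta .$$
*For each fixed game, it is $O(\varepsilon^{-C(1+d)}\log(2/\delta))$ as $\varepsilon\to0$.*

### 4.3 Local optimality

Fix a game $\mathcal G$. A *bonus* is a real function $b$ on AVG nodes. In $\mathcal G+b$, a call at $v$ also reveals $b(v)$, which is added to the payoff. Let $\|b\|$ be the supremum of $\mathbb E\sum_t|b(v_t)|$ over pairs of strategies. With $\Lambda=\log^2(1/\varepsilon)$, define
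$$\mathcal B(\varepsilon)=\{\mathcal G+b:\ \|b\|\le\Lambda\varepsilon,\ \ |b(v)|\le\Lambda\gamma^{t(v)}\text{ for all }v\}.$$

Consider planners that know $\mathcal G$ and are $\varepsilon$-accurate with probability $2/3$ throughout $\mathcal B(\varepsilon)$. Let $\mathrm{Loc}(\varepsilon)$ be their least worst-case expected sample complexity on this set, and put
$$d_{\rm loc}=\limsup_{\varepsilon\to0}\frac{\log(1+\mathrm{Loc}(\varepsilon))}{\log(1/\varepsilon)}.$$

**Theorem 3.** *For every game,*
$$d/2\le d_{\rm loc}\le C(1+d).$$
*Switchback, with rewards rescaled to $[0,1]$, attains the upper bound without knowing $\mathcal G$.*

## 5 Discussion

### 5.1 Why a neighborhood is needed

Let MAX choose between a forced line with rewards $1/2$ and a maze. In the maze, MIN makes $h$ choices, with rewards $1/2$. Forced lines with rewards $3/4$ follow, except after one secret sequence, where the rewards are $1/4$. Take the largest $h$ with $\gamma^{h+1}>8\varepsilon$.

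A planner that is told the secret can test the two relevant lines with $O(H/\varepsilon)$ calls, and fall back on Switchback if it sees anything unexpected. It is consistent on all games with probability $2/3$.

Removing the secret raises the value by more than $2\varepsilon$. On that game, any consistent planner must visit each of the $K^h$ exits with probability at least $1/3$. It therefore spends $\Omega(K^h)$ calls on a uniformly random secret. Hence no planner is within a universal polynomial of the best planner for each single game.

### 5.2 What remains open

The constant $C$ is very large, and Switchback is not a practical algorithm. On MDPs where the exponents of [1] are small, those bounds are better. We determine $1+d_{\rm loc}$ only up to a constant factor. Finally, the lower bound concerns the tree model, in which repeated states are not merged.

## References

1. J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. NeurIPS 2016; arXiv:2604.14974.
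2. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. IJCAI 1999.
3. C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
4. M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
5. D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437.
6. J.-B. Grill et al. Planning in entropy-regularized Markov decision processes and games. NeurIPS 2019.
7. T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484.
8. J.-F. Hren, R. Munos. Optimistic planning of deterministic systems. EWRL 2008.
9. S. Bubeck, R. Munos. Open loop optimistic planning. COLT 2010.
10. B. Szörényi, G. Kedenburg, R. Munos. Optimistic planning in Markov decision processes using a generative model. NeurIPS 2014.
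11. A. Jonsson et al. Planning in Markov decision processes with gap-dependent sample complexity. NeurIPS 2020.
12. L. Buşoniu, R. Munos, E. Páll. An analysis of optimistic, best-first search for minimax sequential decision making. ADPRL 2014.
13. B. Ballard. The \*-minimax search procedure for trees containing chance nodes. Artificial Intelligence, 1983.
14. M. Lanctot et al. Monte Carlo \*-minimax search. IJCAI 2013.
15. E. Kaufmann, W. Koolen. Monte-Carlo tree search by best arm identification. NeurIPS 2017.
16. Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
17. M. Saks, A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. FOCS 1986.
18. L. C. G. Rogers. Monte Carlo valuation of American options. Mathematical Finance, 2002.

## A Properties of the widths

**Lemma 3.**

**(a)** *$\theta^A_x(n)\le s$ if and only if there are integers $n_a\ge0$ with $\sum_an_a\le n$ such that each child satisfies $\theta^A_{v_a}(n_a)\le s$ or $A\theta^A_{v_a}(n_a)<g(v_a)$.*

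**(b)** *Widths are nondecreasing in $A$, and $\theta^{A\gamma^{-j}}(K^j(n+1))\le\gamma^j\theta^A(n)$. In particular, $\theta^A(K^H)\le\gamma^H$.*

*Proof.* Both conditions in (a) say that at most $n$ retained entries exceed $s$. Monotonicity in $A$ follows by induction on $n$.

For the rest of (b), it suffices to iterate the inequality $\theta_v^{A/\gamma}(Kn+1)\le\gamma\theta^A_v(n)$. At $n=0$, both sides equal $\gamma^{t(v)+1}$. For $n\ge1$, take the integers given by (a) for $\theta^A_x(n-1)$. They satisfy $\sum_a(Kn_a+1)\le Kn$. Induction and (a) give $\theta_x^{A/\gamma}(Kn)\le\gamma\theta_x^A(n-1)$. Now take expectations. ∎

**Following an entry.** Each index $n$ at the root defines a play. At an AVG node, stop if the index is 0, and otherwise subtract one. At a decision node, move to the child that supplied the current entry and adopt its index there.

Let $z_n$ be the stopping node. In each scenario the nodes $z_n$ are distinct. The entries met along the play form a martingale from $\theta^A(n)$ to $\gamma^{t(z_n)}$.

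*Proof of Proposition 1.* Take $A=1$. Let $X^*$ be the maximum of this martingale and $X=\gamma^{t(z_n)}$ its final value. All gaps on the play are at most $X^*$, so $X\le X^*/4$ unless $z_n$ is near-optimal. Doob's inequality $\mathbb E X^{*2}\le4\mathbb EX^2$ gives
$$\tfrac34\,\theta^1(n)^2\le\tfrac34\,\mathbb EX^2\le\gamma^{2h}+\mathbb P(z_n\text{ is near-optimal and }t(z_n)<h).$$
These probabilities sum over $n$ to $O(h\kappa^h)$. Choosing the least $h$ with $\gamma^h\le\varepsilon/2$ yields $\mathsf N_1(\varepsilon)=O(h\kappa^h\varepsilon^{-2})$. ∎

## B Analysis of Switchback

In this appendix $A=R^3$ and $\theta=\theta^A$. Implicit constants are absolute.

**Lemma 4.** *Let $k\le k^*$ and $\ell\le H+1$. With probability at least $1-k\eta$, $\mathrm{Bracket}(v,k,\ell)$ contains $V(v)$ and has length at most*
$$\theta_v(R^\ell-1)+c_\ell\,\varepsilon_k,\qquad c_\ell=1+C_1\ell/R\le2,$$
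*where $C_1$ is absolute. Its expected cost is $R^{O(k+\ell)}$.*

*Proof.* The base cases hold because $\varepsilon_0\ge1$, $\theta_v(0)=\gamma^{t(v)}$ and $\gamma^H\le\varepsilon_k$. We use induction on $k+\ell$.

Call a label *good* if it satisfies the lemma, and condition on the label of $v$ being good. Each decision node has a bad label with probability at most $2KH\eta$. Values in the three games lie in $[-1,1]$. Bad labels therefore add only $O(KH^2\eta)\le\varepsilon_k/R^2$ to the backward inductions below.

*Reduction to binary games.* Let $Z(x)$ be $u(x)$, $l(x)$ and $w(x)$ in the upper, lower and width game respectively. Under any pruning, $|Y(x)-Z(x)|\le\Delta$. For the width game, this uses $\max_a\rho(v_a)=w(x)$.

For a child $v'$ of $x$, let $\psi(y)$ be $y-Z(x)$ clipped to $[-\Delta,\Delta]$, and put $\tilde Y(v')=\psi(Y(v'))$. Treat $v$ as an only child. Then $\tilde Y(x)=Y(x)-Z(x)$, and
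$$\tilde Y(v')=\operatorname{clip}_{[\psi(\mathrm{lo}),\psi(\mathrm{hi})]}\big(r(v')+\mathbb E\,\tilde Y(x')\big),\qquad r(v')=\mathbb E\,Z(x')-Z(x),$$
where $x'$ follows $v'$. Clipping $r$ to $[-2\Delta,2\Delta]$ changes nothing.

When $v'$ is generated, we estimate $r(v')$ with root mean square error $\varepsilon_k/R^3$. This changes the value under every pruning by at most $\varepsilon_k/R^2$.

Now express each clip as a MAX pair and a MIN pair, each with a terminal child. Split decision nodes into pairs, and move the shifts $r$ to the terminal payoffs. We obtain three binary games on one tree of depth $O(KH)$, with payoffs $O(H\Delta)$. We rescale these to $[0,1]$.

If Lemma 2 freezes an intermediate binary node, we freeze the AVG nodes it represents. Its value can then be read from their labels and is at most the payoff 1 charged by that lemma.

*Validity.* With good labels, backward induction shows that the upper value $Y^+$ is at least $V$ and the lower value $Y^-$ is at most $V$, whatever the pruning. The outward move in Step 5 covers all estimation errors.

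*The width game controls the length.* Write $Y^w$ for the value of the width game. We claim that $\min(Y^+-Y^-,\rho)\le Y^w$ at every AVG node, under any common pruning.

At a MAX node, we have $Y^-(x)\ge\max(Y^-(v_a),l(x))$ and $Y^+(v_a)\le u(v_a)$. Hence
$$Y^+(x)-Y^-(x)\le\max_a\min(Y^+-Y^-,\rho)(v_a)\le Y^w(x).$$
MIN nodes are symmetric. At an AVG node, if either endpoint has moved by the full $\Delta$, then $Y^+-Y^-\le w-\Delta$. Otherwise it is at most $w'$ and, unless the node is frozen, at most $\mathbb E\,Y^w(x)$. The claim follows. At $v$, it gives $Y^+-Y^-\le Y^w$.

*A small pruning exists.* Give $v$ the allowance $R^\ell-1$. Below a node with allowance $n$, distribute $n-1$ among the children by Lemma 3(a), so that
$$\theta_{v_a}(n_a)\le\max(s,g(v_a)/A),\qquad s=\theta_x(n-1).$$
Freeze every node whose allowance is below $R^{\ell-1}$. Give size $3K(H-t)n/R^{\ell-1}$ to the call at an unfrozen AVG node, size 1 to terminal nodes, and the sum of the children's sizes to the others. This is a size function bounded by $4KHR$.

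With good labels, a node of allowance $n$ has $w\le\theta(n)+2\varepsilon_{k-1}$, so $\mathrm{lo}\le\theta(n)$. If it is frozen, then also $\mathrm{hi}\le\theta(n)+c_{\ell-1}\varepsilon_k$.

A child with $\rho\le0$ has $Y^w\le0$. If $\rho>0$, its gap is at most its own $w$ plus that of an optimal sibling. Thus $g\le2s+g/A+4\varepsilon_{k-1}$, and consequently
$$\theta_{v_a}(n_a)\le s+8\varepsilon_{k-1}/A=s+8\varepsilon_k/R^2.$$
Backward induction over at most $H$ transitions gives
$$Y^w(v)\le\theta_v(R^\ell-1)+c_{\ell-1}\varepsilon_k+O(\varepsilon_k/R).$$
Steps 3–5 add $O(\varepsilon_k/R)$ to the length and $\eta$ to the failure probability. This fixes $C_1$. We then choose $C_0$ large enough that $c_\ell\le2$.

*Cost.* The relative accuracy required from Lemmas 1 and 2 is $R^{-O(1)}$, so they generate $R^{O(1)}$ labelled nodes.

To estimate $\mathbb E\,Z(x')$, telescope over the intervals $\mathrm{Bracket}(\cdot,j,\ell)$, $j<k$, computed in one recursive call. The $j$th increment is $O(\varepsilon_{j-1})$, so $R^{O(1)+2(k-j)}$ samples of it suffice. Counting base cases as cost 1, the expected cost satisfies
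$$T(k,\ell)\le R^{O(1)}\Big(T(k,\ell-1)+\sum_{j<k}R^{2(k-j)}T(j,\ell)\Big).$$
This gives $T(k,\ell)\le R^{O(k+\ell)}$. ∎

*Proof of Theorems 1 and 2.* By Hoeffding's inequality, a strict majority of the intervals in round $\ell$ are good, except with probability $\delta R^{-\ell^2}$. On this event the medians enclose $V(\mathrm{root})$, and each is within $\theta(R^\ell-1)+\varepsilon/2$ of it.

The stopping test then succeeds whenever $R^\ell>\mathsf N_A(\varepsilon/2)$. By Lemma 3(b), this holds at $\ell=H+1$ at the latest. A union bound proves Theorem 1.

Let $\ell^*$ be the first such round. The rounds up to $\ell^*$ cost $R^{O(k^*+\ell^*)}\log(2/\delta)$. A later round $\ell$ is reached with probability at most $R^{-(\ell-1)^2}$, so the total expected cost obeys the same bound. Since $R^{k^*}\le4R/\varepsilon$ and $R^{\ell^*}\le R\,\mathsf N_A(\varepsilon/2)$, the first claim of Theorem 2 follows.

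Finally, Lemma 3(b) gives $\mathsf N_A\le K^j(\mathsf N_1+1)$ with $j=\lceil\log A/\log(1/\gamma)\rceil$. For a fixed game, $K^j$ is polylogarithmic in $1/\varepsilon$. Enlarging $C$ gives the second claim. ∎

## C Proof of Theorem 3

### C.1 Lower bound

Assume $d>0$, fix $0<d'<d$, and write $\theta=\theta^1$. The sequence $2^{i/d'}\theta(2^i)$ is unbounded. Its record values supply infinitely many $n$ with
$$\theta(2n)\ge(2n)^{-1/d'},\qquad\theta(n)\le r\,\theta(2n),\qquad r=2^{1/d'}.$$
For such an $n$, put $\varepsilon=\theta(2n)/10$. It suffices to show that $\mathrm{Loc}(\varepsilon)\ge\sqrt n/(12r)$.

*A family of plays.* Follow all the indices in $[n,2n)$. At any node, let $E$ be the set of indices they induce there. Let $h$ be the largest corresponding entry, with $h=0$ if $E=\emptyset$. Along every play, $h$ is a supermartingale that starts at $\theta(n)$ and is bounded by $\gamma^t$. Moreover, $g(v)\le h(v)$ whenever $E(v)\ne\emptyset$.

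Draw pure strategies for both players and a stopping rule, using independent seeds at each depth. A child is chosen with probability $|E(v_a)|/|E(x)|$. The play stops at $v$ with probability $\mathbf 1\{0\in E(v)\}/|E(v)|$.

Given the chance outcomes, each node $z$ with $0\in E(z)$ is the stopping node with probability
$$p_{\max}(z)\,p_{\min}(z)\,p_{\rm stop}(z)=1/n.$$
The three factors come from the two strategies and the stopping rule. In particular, $\mathbb E\gamma^{t(z)}\ge\theta(2n)$.

We now keep only one player's choices, in the spirit of the square-root bound for game trees [17]. By symmetry, assume that the nodes with $p_{\max}\le p_{\min}$ contribute at least half of this expectation, and call them *targets*. Every target has $p_{\max}p_{\rm stop}\le n^{-1/2}$.

Let $\pi$ consist of MAX's strategy and the stopping rule. Fix a strategy $\sigma$ of MIN for which
$$U_\pi=\mathbb E_{\sigma,\pi}\big[\gamma^{t(z)};\ z\text{ is a target}\big]$$
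has mean at least $\theta(2n)/2$ over $\pi$. Since $U_\pi\le\theta(n)$, we have $U_\pi\ge\theta(2n)/4>2\varepsilon$ with probability at least $1/(4r)$.

*The games.* Define a bonus $b_0$ in two parts. It refunds the gap of every move to a child with $E\ne\emptyset$. It also charges MIN the amount $h(x)$ for every move that differs from $\sigma$.

The expected payoff is then $V(\mathrm{root})$, minus MAX's net losses, plus MIN's net losses. All net losses are nonnegative, and each decision node has a move with net loss zero. Hence $\mathcal G+b_0$ has value $V(\mathrm{root})$.

Let $b_\pi(z)=\gamma^{t(z)}$ at the targets where $(\sigma,\pi)$ stops, and $b_\pi=0$ elsewhere. If MIN leaves $\sigma$ at $x$, she avoids an expected bonus of at most $h(x)$ and pays at least $h(x)$. Thus $\mathcal G+b_0+b_\pi$ has value at least $V(\mathrm{root})+U_\pi$.

These bonuses are bounded pointwise by $3\gamma^t$. Their norms are at most
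$$\theta(n)+2\sum_t\min(\theta(n),\gamma^t)=O_{\gamma,r}(\varepsilon\log(1/\varepsilon)).$$
All the games therefore belong to $\mathcal B(\varepsilon)$ for large $n$.

*Counting calls.* If $U_\pi>2\varepsilon$, a correct planner running on $\mathcal G+b_0$ must call the support of $b_\pi$ with probability at least $1/3$, since the two games agree elsewhere. Each fixed node lies in that support with probability at most $n^{-1/2}$ over $\pi$. Averaging over $\pi$ shows that the expected number of calls is at least $\sqrt n/(12r)$. ∎

### C.2 Upper bound

Let $\theta'$ denote the widths of slack 1 computed from the gaps $g'$ of $\mathcal G+b$. At any node, let $\psi$ be $\gamma^H$ plus twice the largest expected sum of $|b|$ from there. Then $\psi$ is a supermartingale along every play, and $g(v_a)\le g'(v_a)+\psi(x)$.

Put $A=H+1$ and $c_t=2(1-1/A)^{t-H}<6$. We claim that, at depth $t\le H$,
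$$\theta'_v(n)\le\theta^A_v(n)+(c_t-1)\psi(v).$$
This is clear when $t=H$ or $n=0$. At a decision node, take the integers $n_a$ of Lemma 3(a) for $\theta^A_x(n)$. By backward induction, $y=\theta'_{v_a}(n_a)$ satisfies
$$y\le\max(\theta_x^A(n),g(v_a)/A)+(c_{t+1}-1)\psi(x).$$
If this entry is retained, then $g(v_a)\le y+\psi(x)$, and so $y\le\theta^A_x(n)+(c_t-1)\psi(x)$. Lemma 3(a) and an expectation prove the claim.

On $\mathcal B(\varepsilon)$ we obtain $\theta'(\mathsf N_A(\varepsilon))=O(\Lambda\varepsilon)$. Rescaling the rewards to $[0,1]$ changes the slack and the required accuracy by a factor $O(\Lambda/(1-\gamma))$. By Lemma 3(b), polylogarithmic changes of slack and accuracy cost a polylogarithmic factor in the index. The first bound of Theorem 2 completes the proof. ∎

## D The two subroutines

A *mark* is an independent integer $m\ge1$ with $\mathbb P(m=i)=3\cdot4^{-i}$, so that $\mathbb E2^m=3$. A *tower* on a binary game is a family of $[0,1]$-valued functions $F_i^-\le F_i\le F_i^+$, for $i\in\mathbb Z$, with the following properties.

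- The intervals $[F_i^-,F_i^+]$ shrink as $i$ grows, and $F_i^\pm(v)$ are known 1-Lipschitz functions of $F_i(v)$.
- $F_i$ is known for $i\le0$, and equals the payoff at terminal nodes.
- For $i\ge1$, $F_i(v)$ is the expectation, over the pair and a mark, of $\operatorname{op}\{F_i(v_0),F_i(v_1),z_m\}$.

Here the *cash option* $z_m$ is $\min_aF^+_{i-m}(v_a)$ at MAX pairs and $\max_aF^-_{i-m}(v_a)$ at MIN pairs.

**Proposition 2.** *For $\ell\ge1$ and $\alpha<1$, $F_\ell(v)$ can be estimated with root mean square error $\alpha$ using $(2^\ell D/\alpha)^{O(1)}$ expected calls.*

We prove this in Appendix E.

*Proof of Lemma 1.* Put $e_i=2^{-i}S^4$, and let $F_i^\pm$ be $F_i\pm3e_i$ clipped to $[0,1]$. For $i\le0$, set $F_i=0$ at nonterminal nodes.

We have $|F_i-V|\le e_i$, by induction on $i$ and backward on depth. Indeed, if the children have sizes $S_0\ge S_1$, the mean error at their pair is at most
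$$2^{-i}\big(S_0^4+4S_1^4\,\mathbb E2^m\big)\le2^{-i}(S_0+S_1)^4.$$
The intervals shrink because $F_{i+1}+3e_{i+1}\le V+2e_i\le F_i+3e_i$, and symmetrically. Apply Proposition 2 with $2^\ell\asymp S(\mathrm{root})^4/\alpha$, and take a median of repetitions. ∎

*Proof of Lemma 2.* At nonterminal nodes, take $F_i=1$ for $i\le0$, and take $F_i^+=F_i$ and $F_i^-=0$ for all $i$. At terminal nodes, all three equal the payoff. By induction $F_i$ is nonincreasing in $i$, so this is a tower. MIN's cash option has no effect.

If a pruning has value function $\Phi$ and size function $S$, then $F_i\le\Phi+2^{-i}S^2$. This follows as above from $S_0^2+3S_1^2\le(S_0+S_1)^2$.

Let $J=\lceil\log_2(4n^2/\alpha)\rceil$. For a budget $s\ge0$, define
$$G(v,s)=\min\Big\{F_0(v),\ \min_{1\le i\le J}\big(F_i(v)+32^i/s\big)\Big\}.$$
Fix $i$, $s>0$ and a pair. Put $\tau=32^i/s$, and let $f$ be the pair's level-$i$ value averaged over the mark. We claim that some split $s_0+s_1\le s$ satisfies $\operatorname{op}_aG(v_a,s_a)\le f+\tau$.

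At a MIN pair, give the whole budget to the nonterminal child, if there is one. At a MAX pair, take the largest $m\le i$ with $z_m\le f+\tau/2$. It exists because $f\ge z_1$. Suppose that $v_1$ attains the minimum in $z_m$.

If $m=i$, use the split $(s,0)$. Otherwise, marks larger than $m$ have probability $4^{-m}$, so $f\ge\max_aF_i(v_a)+4^{-m}\tau/2$. Then
$$s_0=\frac{s}{1+4^{-m}/2},\qquad s_1=2\cdot32^{-m}s$$
sum to at most $s$. They give the claim, using level $i$ at $v_0$ and level $i-m$ at $v_1$.

It follows that $G(v,s)\ge\mathbb E\min\operatorname{op}_aG(v_a,s_a)$, where the minimum is over these $O(J)$ splits.

Our pruning starts with budget $4\cdot32^J/\alpha$. It freezes nodes with $s<1$, where $G=F_0$. At each pair, it estimates all the $F_i(v_a)$ to accuracy $\alpha/(8DJ)$ and takes the split that looks best. Each step loses at most $\alpha/(2D)$ in expectation, so its value is at most $\Phi(\mathrm{root})+\alpha$.

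A size function is $2s(D-\mathrm{depth})$ at unfrozen nonterminal nodes and 1 elsewhere. ∎

## E Estimating a tower

We construct the estimator $\mathrm{Est}(\ell,\alpha)$ of Proposition 2 recursively. It is trivial when $\ell\le0$ or $\alpha\ge1$. Fix $\ell$ and $\alpha$, and write $\|\cdot\|$ for the $L^2$ norm. Notation in this appendix is local.

### E.1 Samplers

A *sampler* works on copies of the nodes, which inherit the functions $F_i$ and $F_i^\pm$. A *step* at $v$ returns a real reward $y$ and an outcome $x$ of one of three kinds:

- the end symbol $\dagger$;
- a marked pair, whose owner moves to a child or ends the play with the level-$\ell$ cash $z_m$;
- an *offer*, whose owner moves to a given node or ends the play with a given amount of cash.

Plays have bounded length. Their value is $W(v)=\mathbb E[y+W(x)]$, where $W(x)$ is the owner's best option and $W(\dagger)=0$.

With $M=4^j$, a sampler has *type $j$* if the following hold at every node.

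- **(S1)** $|W-F_\ell|\le\alpha/M$.
- **(S2)** Every way of playing takes at most $M^{200}$ steps in expectation.
- **(S3)** The *residual* $y+W(x)-W(v)$ has norm at most $M^{300}\alpha$.
- **(S4)** For $i\le j$ and every set $E$ of pairs, $\mathbb P(E,\,m=i)\ge4^{-i}\,\mathbb P(E,\,m\le i)$.

The original game, with marks, has type $j$ as soon as $M^{200}\ge D+1$ and $M^{300}\alpha\ge1$.

**Lemma 5.** *For $j$ above an absolute constant, a sampler of type $j$ yields one of type $j'=\lceil0.995j\rceil$ that returns $\dagger$ with probability at least $4^{-200j'}$. One new step uses $M^{O(1)}$ expected calls to each of the following:*

- *the old sampler;*
- *$\mathrm{Est}(i,M\alpha)$ with $i\le\ell$;*
- *$\mathrm{Est}(i,\alpha M^{-300})$ with $i\le\ell-j$.*

### E.2 Proof of Lemma 5

Set
$$n=M^{200},\quad n'=4^{200j'}\ge M^{199},\quad\Delta=M\alpha,\quad\mu=\alpha/M,\quad\sigma=\alpha M^{-300},$$
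$$Q=M^8,\quad\eta=\Delta/Q,\quad b=Q^2,\quad B=Q^8,\quad\lambda=\mu/(2M).$$
All estimates use fresh randomness. *Noise* means a term of norm $O(\sigma)$, conditionally on the node where the step starts. We describe MAX steps, and MIN steps are their mirror image.

**Step 1: a margin.** Replace each child $v$ of a MAX pair by a new copy. The step at this copy has reward zero and is an offer to MIN: continue to $v$, or cash a $\sigma$-accurate estimate of $F^+_{\ell-j}(v)-\mu$. Plays now have expected length at most $3n$.

By (S1), the old value minus $2\mu$ is at most $F^+_{\ell-j}-\mu$. It is therefore a subsolution of the new Bellman equation, up to $\sigma$ per step. Likewise, the old value plus $2\mu$ is a supersolution. The new value, henceforth $W$, satisfies $|W-F_\ell|\le4\mu$. Residuals still have norm $O(M^{300}\alpha)$.

**Step 2: defaults and alarms.** At a MAX pair, estimate $F^+_{\ell-j}$ at both children to accuracy $\sigma$. The child with the larger estimate is the *default* $v^+$, and the other is $v^-$. Put $G=z_{\max(m,j)}$, and call the step *sure* if $m\ge j$. The cash is at most $G$, with equality on sure steps. Step 1 gives
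$$W(v^-)\le G-\mu+\text{noise}.\tag{1}$$
An offer is always sure. Its node is $v^+$ and its cash is $G$.

Define the *excess* $\chi=(G-W(v^+))_+$ and the *gap* $g=|W(x)-W(v^+)|$. Then $g\le\chi+\text{noise}$, and $g\ge\chi$ on sure steps. If $\varphi\ge0$ depends only on the outcome and fresh randomness, and on the mark only through $\max(m,j)$, then (S4) gives
$$\mathbb E[\varphi;\,x\ne\dagger]\le M\,\mathbb E[\varphi;\,\text{sure}].\tag{2}$$

Plugging estimates of accuracy $\Delta$ into a node or an outcome estimates its value $W$ within $5\Delta$ in norm. Let $c$ be the mean of this estimate, with $c(\dagger)=0$. Thus $|c-W|\le5\Delta$. A hat denotes an estimate that is accurate up to noise. We obtain $\hat c$ by averaging, and $\hat G$ from levels at most $\ell-j$.

A step raises an *alarm* if $\hat G>\hat c(v^+)+6\Delta$. It is *regular* if it is neither an alarm nor $\dagger$. On regular steps, $\chi\le11\Delta+\text{noise}$. A *default run* follows $v^+$ as long as steps are regular. Write $Pf(v)=\mathbb E[\mathbf 1_{\rm reg}f(v^+)]$.

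**Step 3: centering.** We subtract a martingale built from an approximate value, as is customary in optimal stopping [18]. Put
$$\Psi_0=c,\qquad\Psi_{i+1}(v)=\mathbb E[y+\mathbf 1_{\rm reg}\Psi_i(v^+)+\mathbf 1_{\rm alarm}c(x)],\qquad\Psi=\frac1B\sum_{i<B}\Psi_i,$$
and $\Psi(x)=\mathbf 1_{\rm reg}\Psi(v^+)+\mathbf 1_{\rm alarm}c(x)$.

The return of a default run of at most $B$ steps differs from $W(v)$ by residuals, regular gaps and one coarse error. Averaging $M^{O(1)}$ runs therefore gives an unbiased estimate $\hat\Psi$.

Replace $y$ by $\bar y-\hat\Psi(x)$, where $\bar y$ averages $M^{O(1)}$ independent copies of $y+\hat\Psi(x)$. This preserves $\mathbb Ey$, and hence $W$. The residual becomes
$$e=\mathbb EX-X+\text{noise},\qquad X=\Psi(x)-W(x).$$

Let $a(v)=\mathbb E[\mathbf 1_{\rm reg}\,g+5\Delta\mathbf 1_{\rm alarm}]=O(\Delta)$. Unrolling the recursion gives $\Psi-W=h+\Gamma$, where
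$$h=\frac1B\sum_{i<B}P^i(c-W),\qquad|h|\le5\Delta,\qquad|Ph-h|\le\frac{10\Delta}B,\qquad|\Gamma|\le\sum_{i<B}P^ia.\tag{3}$$
In particular, $\|e\|=O(B\Delta)$.

**Step 4: the filter.** At a regular MAX step, a *probe* starts with the promise $p=\hat G-\eta$ and follows a default run from $v^+$. After each step it subtracts that step's reward from $p$ and applies two rules in order.

- It *fails* at its $b$th step, at a nonregular step, or at a MIN step with $\hat G<p$. Its loss is then $(p-\hat c(x)+5\Delta)_+$.
- It *succeeds* at a sure MAX step with $\hat G\ge p$. Its loss is then zero.

Let $\rho$ be the mean loss, given the initial step.

Jensen's inequality gives $(p-W(v))_+\le\mathbb E(p-y-W(x))_+$. If the probe continues through a MAX step, then $W(x)\ge W(v^+)$. If it continues through a MIN step, then $W(x)\ge\min(W(v^+),p)-\text{noise}$. When it stops, $(p-W(x))_+$ is at most its loss plus noise. Iterating these inequalities yields
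$$\chi\le\eta+\rho+O(b\sigma)+\text{noise}.\tag{4}$$
The loss has norm $O(bB\Delta)$, so $M^{O(1)}$ probes give $\hat\rho$.

Declare every alarm *open*. Declare a regular step open with probability $\min(1,(\eta+\hat\rho)/\lambda)$, and *closed* otherwise. By (4),
$$\mathbb E[\chi;\text{closed}]\le\lambda\,\mathbb P(\text{open},\chi>0)+O(b\sigma),\qquad\|g\mathbf 1_{\rm closed}\|=O(\lambda).\tag{5}$$

The new sampler follows defaults through closed steps, adding up their rewards, until it meets $\dagger$ or an open step. At an open step it returns $x$, except with probability $1/n'$. In that case it *kills* the play: it adds $\hat c(x)$ to the reward and returns $\dagger$.

The cost bound and (S2) are immediate. Property (S4) persists because the filter sees the mark only through $\max(m,j)$. It remains to prove (S1) and (S3).

**Step 5: few steps are open.** Fix any strategies in the new game and expand the play into its underlying steps. Write $\mathcal S[\varphi]$ for the expected sum of $\varphi$ over these steps. The *regret* of a step is the distance between $W(x)$ and the value of the option taken. It is zero at $\dagger$ and at a kill. Let $r$ be the expected total regret of both players, and put
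$$T=M^2(1+r/\mu).$$
We prove that
$$\mathcal S[\mathbf 1_{\rm open}]=O(M^4n/Q+M^3Q^{19}T).\tag{6}$$

*Departures.* A *departure* is a step after which the play does not continue at $v^+$. Call a step *tempting* if $\chi\ge\mu/2$. By (1), a regret of at least $\mu/2-\text{noise}$ is incurred at every sure tempting step that does not end the play. The same holds for every move to $v^-$ at a step that is not tempting.

By (2), the expected numbers of tempting steps and of departures are therefore $O(T/M)$. An alarm is tempting unless its noise exceeds $\Delta/2$. Except at departures, the gap equals the regret. Using (2) once more for $\chi$, we get
$$\mathcal S[\mathbf 1_{\rm alarm}]=O(T),\qquad\mathcal S[\mathbf 1_{\rm reg}(g+\chi)]=O(T\Delta).\tag{7}$$
Since $v^+$ is the next node except at departures, every function $0\le f\le f_{\max}$ satisfies
$$\mathcal S[P^if]\le\mathcal S[f]+O(iTf_{\max}).\tag{8}$$

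*Residuals.* From (3), (7) and (8), $\mathcal S[P|\Gamma|]=O(B^2T\Delta)$. Also,
$$\mathbb E\big(\mathbf 1_{\rm reg}h(v^+)-h(v)\big)^2\le P(h^2)(v)-h(v)^2+O(\Delta^2/B).$$
By (8), this sums to $O(\Delta^2(T+n/B))$. Now use $\mathbb E|X-\mathbb EX|\le2\mathbb E|X-h(v)|$ and Cauchy–Schwarz to obtain
$$\mathcal S[|e|]=O\big(\Delta(n/\sqrt B+B^2T)\big).\tag{9}$$

*Probes.* Let $s=G-W(v^+)$ be the *score* of a MAX step. By (7), only $O(QT)$ steps in expectation are alarms or have $s>\eta/2$. Consider a probe from any other MAX step.

Extend its default run to $b$ steps, or to its first nonregular step. Let $\mathrm{Err}$ be the initial $|\hat G-G|$ plus the sum along this run of
$$|e|+\mathbf 1_{\rm reg}(g+\chi)+|\hat G-G|+|\hat c(x)-c(x)|+\Delta\mathbf 1_{\rm nonreg}.$$
Each summand has conditional mean $O(B\Delta)$. Thus (7)–(9) give
$$\mathcal S[\mathrm{Err}]=O\big(\Delta(bn/\sqrt B+bB^2T)\big).\tag{10}$$

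Along the run, $p-W$ differs from $s-\eta$ only by the initial noise and the accumulated residuals and gaps. So the loss is at most $10\Delta+\mathrm{Err}$. On runs with $\mathrm{Err}>\eta/2$, it is therefore $O(Q)\,\mathrm{Err}$.

On runs with $\mathrm{Err}\le\eta/2$, all steps are regular, and the same comparison gives three facts.

- No MIN step has $\hat G<p$.
- The loss is zero if $s\le-10\Delta$.
- The probe succeeds if its first $b-1$ steps include a sure MAX step of score at least $s-\eta/2$.

Divide $(-10\Delta,\eta/2]$ into $O(Q)$ cells of length $\eta/2$. A positive loss on such a run requires the initial step to be *isolated*: its score lies in a cell, and none of the next $b-1$ steps is a sure MAX step with score in that cell.

Couple each default run with the play itself, up to the next departure. In expectation, only $O(bT)$ steps lie within $b$ steps before a departure. The other sure isolated steps of a given cell are at least $b$ apart. Each cell therefore has $O(n/b+bT)$ sure isolated steps in expectation. By (2), it has at most $M$ times as many isolated steps.

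Adding both kinds of run, for both players, and using (10), the mean losses sum to
$$O(Q)\,\mathcal S[\mathrm{Err}]+O\big(\Delta MQ(n/b+bT)\big)=O\big(\Delta(Mn/Q+Q^{19}T)\big).$$
Since $\Delta/\lambda=2M^3$, summing the opening probabilities proves (6).

**Step 6: the value is preserved.** Let MAX play as follows at open steps. He takes the default if $\chi=0$. If $\chi>0$, he cashes when the step is sure and otherwise takes a best option for $W$.

By (2), he meets at most $M$ open steps with $\chi>0$ in expectation, whatever MIN does. By (1) and (5), his regret is at most $\lambda M+O(nb\sigma)\le\mu$.

Let $r_{\min}$ be MIN's regret, so that $r\le\mu+r_{\min}$. By (6), kills bias the payoff by at most
$$5\Delta\,\mathcal S[\mathbf 1_{\rm open}]/n'=O\big((\mu+r)/M\big)\le(\mu+r)/2.$$
The expected payoff is thus at least
$$W+r_{\min}-\mu-(2\mu+r_{\min})/2\ge W-2\mu.$$
By symmetry, the new value $W'$ satisfies $|W'-W|\le2\mu$. Hence $|W'-F_\ell|\le6\mu\le\alpha4^{-j'}$, which is (S1).

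Up to $O(\mu)$, a new residual is a sum of residuals $e$, signed closed gaps, and at most one coarse error. Each term has conditional norm $O(B\Delta)$, and the expected number of remaining steps is always at most $3n$. Expanding the square bounds the norm of the sum by $O(nB\Delta)=O(M^{265}\alpha)$. This is at most $4^{300j'}\alpha$, which proves (S3). ∎

### E.3 Proof of Proposition 2

Start from the original game, with $4^j=O(D+1/\alpha)$ and $j$ above the threshold of Lemma 5. Apply the lemma until $j$ falls below that threshold. The last sampler has $|W-F_\ell|\le\alpha/2$ and residuals of norm $O(\alpha)$. It returns $\dagger$ with probability at least an absolute constant $p>0$.

Apply sparse sampling [2] to it. Let $W_0=\mathrm{Est}(\ell,2\alpha)$. Let $W_{i+1}(v)$ average $k$ independent copies of $y+W_i(x)$, estimating the ingredients of cash options to accuracy $\alpha/k$.

Let $\beta_i$ be the largest bias of $W_i$ relative to $W$, and $s_i$ its largest standard deviation. Then $\beta_0,s_0\le3\alpha$ and
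$$\beta_{i+1}\le(1-p)\beta_i+2s_i+2\alpha/k,\qquad s_{i+1}=O\big((\alpha+\beta_i+s_i)/\sqrt k\big).$$
For suitable absolute constants $k$ and $i$, we get $\beta_i+s_i\le\alpha/2$. This $W_i$ is $\mathrm{Est}(\ell,\alpha)$.

The successive types decrease geometrically. The product of the overheads from type $j$ downward is therefore $4^{O(j)}$. Let $\mathcal T(\ell,\alpha)$ be the worst expected cost over nodes and over levels at most $\ell$. For an absolute constant $c$,
$$\begin{aligned}\mathcal T(\ell,\alpha)\le{}&(D/\alpha)^c+c\,\mathcal T(\ell,2\alpha)+c\,\mathcal T(\ell-1,\alpha/k)\\&+\sum_{j\ge1}4^{cj}\Big[\mathcal T(\ell,4^j\alpha)+\mathcal T(\ell-j,4^{-300j}\alpha)\Big].\end{aligned}$$
Every recursive call either lowers $\ell$ or at least doubles $\alpha$, so the recursion is well founded.

Substitute the bound $\mathcal T(\ell,\alpha)\le2D^c a^\ell\alpha^{-q}$. First choose $q\ge c$ so that the terms at level $\ell$ contribute at most a quarter of it. Then choose $a$ so that the lower levels contribute at most another quarter. The induction closes, and both $q$ and $a$ are absolute. ∎
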